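# The Shelf Life of a Deep Neural Newsvendor under Markovian Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network is trained on $T$ days of features and bounded demand, and it sets an order after $g$ further days have passed. We ask how its excess newsvendor risk depends on its age $g$. We assume that the data come from a time-homogeneous Markov chain whose $m$-step transition density is bounded above, which allows $m$ lagged demands as features. We also assume that the optimal order is a $\beta$-Hölder function of $p$ features. No stationarity, irreducibility or mixing rate is required. If the demand distribution function grows linearly near the optimal order, every suitably sized network that fits the training data well has expected excess risk at most
$$T^{-\frac{2\beta}{2\beta+p}\cdot\frac{k}{k+1}}+\frac gT,\qquad k=\lfloor g/m\rfloor,\quad 0\le g\le T,$$
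up to logarithmic factors. The minimax rate for independent data therefore holds at all ages between $m\log T$ and $T^{p/(2\beta+p)}$. For autoregressive demand with $m=p$, the bound is sharp up to logarithms in the worst case over processes and over such networks. The term $g/T$ is unavoidable for any policy that is not updated. We also show that the discrepancy used in earlier bounds can stay large when learning succeeds, and can vanish when every empirical minimizer fails.

## 1. Introduction

A newsvendor chooses a stock level before demand is known and pays for both shortages and leftovers. Features observed in advance can lower this cost, and recent demand is often among the most useful of them. Once lagged demand is a feature, however, the observations are dependent. The input on which the policy is next used is then built from the data on which it was trained.

Han, Hu and Shen (2023) fit the ordering policy with a deep neural network (DNN). For dependent data, they bound the risk on the day after training, conditional on the observed path, by their bound for independent data plus a discrepancy $\Delta$. Their case study uses 14 lagged demands, statistics of these lags, and the day of the week. With lagged features, $\Delta$ can exceed a positive constant even when demand is i.i.d. (Proposition 2), so the bound says nothing about consistency.

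The day after training is also a special day, because the training set already determines its features. This suggests asking *on which days after training the network can be trusted*. We call the number of days that have elapsed the network's age.

We answer the question for time-homogeneous Markov data with a bounded $m$-step transition density and a smooth optimal policy. The chain may start anywhere, be periodic, or stay in a transient regime for the whole training period. Let $r$ be the usual error bound for independent data. Up to logarithms, our guarantee has three phases.

1. **Young networks.** At an age $g<m\log T$, the excess risk is at most $r^{k/(k+1)}$, where $k=\lfloor g/m\rfloor$. Successive blocks of $m$ days raise the exponent through $0,\frac12,\frac23,\frac34,\dots$
2. **Mature networks.** For $m\log T\le g\le Tr$, it is at most $r$. No mixing time or discrepancy enters.
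3. **Old networks.** For $Tr\le g\le T$, it is at most $g/T$.

For locally regular autoregressive demand and optimally sized networks, we prove matching lower bounds in all three phases. The last two hold for every policy fixed on day $T$. The first holds for an unfavorably chosen network that places the optimal order on every training day. We do not claim it for exact minimizers or for a particular optimizer. In operational terms, the firm obtains the independent-data rate by leaving the latest $m\lceil\log T\rceil$ days out of the training set and retraining about every $Tr$ days.

The proof has two main steps. First, a trace inequality shows that a chain with a bounded density is unlikely to do anything for the first time on a prescribed late day. This takes the place of stationarity. Second, we split each future transition into a part dominated by the training path and a remainder of small mass. The network's error escapes control only if the remainder occurs $k$ times in a row, which produces the exponent $k/(k+1)$. Neither step uses the newsvendor loss, and we give a consequence for general VC classes.

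## 2. Literature Review

Three lines of work bear on our results.

The first concerns feature-based inventory decisions and learning from dependent data. Ban and Rudin (2019) analyze linear and kernel ordering rules. Han et al. (2023) treat DNNs and handle dependence through the discrepancy of Kuznetsov and Mohri (2015). Other guarantees for networks on time series assume mixing rates (Do et al. 2023, Brown 2024). Brock and Nagler (2026) study weighted risk minimization under nonstationarity with a drift measure in place of the discrepancy. A gap between training and test data is a familiar device for weakly dependent data (Burman et al. 1994). In our setting the gap need not make the two nearly independent.

The second line weakens or removes mixing. Simchowitz et al. (2018) do so for linear systems, and Ziemann and Tu (2022) confine the effect of mixing to a burn-in time. Han, Jana and Wu (2023) find the optimal prediction risk for stationary finite-state chains without a spectral gap. Norris, Peres and Zhai (2017) prove that an $N$-state chain first hits a given state at time $n$ with probability at most $N/n$. Our Lemma 1 is their inequality extended to general state spaces.

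The third line, smoothed online learning, contains the closest work. Block, Rakhlin and Shetty (2024) allow any adaptively generated covariates with bounded conditional densities. For a well-specified class of complexity $V$, they show that empirical risk minimization has error of order $\sqrt{V/T}$, up to logarithms, *averaged over the $T$ rounds*. They also show that the square root is necessary for this method. For homogeneous Markov data, we obtain a guarantee on each prescribed day, remove the square root by a logarithmic delay, and determine the exponent for shorter delays.

We borrow two ideas from this line. One is the rejection-sampling coupling of Haghtalab, Roughgarden and Shetty (2021) and Block et al. (2022). The other is the comparison of a current density with the sum of past densities, used cumulatively by Xie et al. (2023) and Block et al. (2024).

## 3. Deep Neural Newsvendor with Markovian Data

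### 3.1. Demand and Features

We scale demand to $[0,1]$ and let the unit underage and overage costs be $\rho\in(0,1)$ and $1-\rho$. An order $a$ facing demand $d$ costs
$$\ell(a,d)=\rho(d-a)^++(1-\rho)(a-d)^+.$$

Let $(S_t)_{t\ge0}$ be a time-homogeneous Markov chain on a standard Borel space, with kernel $P$ and any initial law. The features and demand on day $t$ are
$$X_t=x(S_{t-1})\in[0,1]^p,\qquad D_t=d(S_t)\in[0,1],$$
for measurable maps $x$ and $d$. Write $F(\cdot\mid s)$ for the distribution function of $D_t$ given $S_{t-1}=s$.

**Assumption 1 (Bounded Transition Density).** There are an integer $m\ge1$, a number $M\ge1$ and a probability measure $\mu$ such that $P^m(s,\cdot)\le M\mu$ for all $s$.

**Assumption 2 (Smooth Optimal Policy).** For all $s$, the number $f_\rho(x(s))$ is a $\rho$-quantile of $F(\cdot\mid s)$, where $f_\rho$ lies in the $\beta$-Hölder ball of radius $B_0$ on $[0,1]^p$.

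**Example 1 (Lagged Demand).** Let the state consist of the last $m$ demands. If the conditional density of demand is at most $M_0$, then Assumption 1 holds with Lebesgue measure and $M=M_0^m$. Adding the day of the week gives $M=7M_0^m$. Averages and order statistics of the lags are functions of the state, so they do not change $M$.

Assumption 1 places no bound on mixing times. With $M=2$, demand can move between $[0,\frac12)$ and $[\frac12,1]$ arbitrarily rarely, in one direction only, or never. Our bounds hold uniformly over such chains.

The next condition is needed only for fast rates.

**Assumption 3 (Local Regularity).** There are $\kappa,\bar\kappa,u_0>0$ such that, for all $s$ and $|u|\le u_0$,
$$\kappa|u|\le\big|F(f_\rho(x(s))+u\mid s)-\rho\big|\le\bar\kappa|u|.$$

### 3.2. Trained Networks and Their Age

Let $\mathcal F$ be the class of fully connected ReLU networks of width $W$ and depth $L$ that are bounded by $B\ge1$ on $[0,1]^p$. As in Han et al. (2023), the weights are unrestricted. The class is separable in the uniform norm, so the suprema below are measurable.

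Constants $c,C>0$ may change from line to line. They depend only on $\rho,\beta,p,B,B_0$ and the constants in Assumption 3. Throughout, $W$, $L$ and $T$ exceed such a constant. Put
$$a=(WL)^{-2\beta/p},\qquad v=\frac{(WL)^2\log(WL)\log(MT)}{T},$$
and define the *nominal rate*
$$r=\begin{cases}a^2+v&\text{when Assumption 3 is imposed},\\ a+\sqrt v&\text{otherwise}.\end{cases}$$
These are the familiar sums of approximation and stochastic errors. The empirical risk is $\mathcal R_T(f)=T^{-1}\sum_{t=1}^T\ell(f(X_t),D_t)$.

**Definition 1.** A network $\hat f\in\mathcal F$, chosen measurably from the first $T$ days and possibly an independent random seed, is *admissible* if almost surely
$$\mathcal R_T(\hat f)\le\max\Big\{\inf_{f\in\mathcal F}\mathcal R_T(f),\ \mathcal R_T(f_\rho)\Big\}+r.$$

This includes exact minimizers, minimizers up to tolerance $r$, and networks that fit the data as well as the optimal policy.

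The excess risk of a policy $f$ in state $s$ is
$$e_f(s)=\mathbb E\big[\ell(f(X_1),D_1)-\ell(f_\rho(X_1),D_1)\mid S_0=s\big]\ \ge 0.$$
A network of age $g$ sets the order for day $T+g+1$ from that day's features. Its expected excess risk is
$$\mathcal E_g(\hat f)=\mathbb E\,e_{\hat f}(S_{T+g}).$$
For $g=0$, this is the mean of the path-dependent excess risk of Han et al. (2023).

## 4. Theoretical Guarantees: Excess Risk Bounds without Mixing

All proofs are in the appendix.

### 4.1. Upper Bound for Excess Risk

#### 4.1.1. From the Training Path to a Future Day.

Consider a homogeneous Markov chain $(Y_i)_{i\ge0}$ with any initial law and a kernel satisfying $Q(y,\cdot)\le M\mu$. We will take it to be the state observed every $m$ days.

**Lemma 1 (Late First Occurrences).** For every measurable $w$ with values in $[0,1]$ and every $n\ge1$,
$$\mathbb E\Big[w(Y_n)\prod_{i=1}^{n-1}\big(1-w(Y_i)\big)\Big]\le\frac Mn,\qquad \mathbb E\bigg[\frac{w(Y_n)}{1+\sum_{i=1}^{n-1}w(Y_i)}\bigg]\le\frac{2M\log(en)}n.$$

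For an indicator $w$, the first bound says that any set is first entered at time $n$ with probability at most $M/n$. Thus $M$ plays the role of the number of states.

**Theorem 1 (Transfer Inequality).** Let $(Y_i)$ be as above and Markov with respect to a filtration $(\mathcal A_i)$. Let $n,k\ge1$ and $A\ge1$. Let $\psi$ be an $\mathcal A_n$-measurable random function with values in $[0,1]$ such that almost surely
$$\sum_{i=1}^nQ^j\psi(Y_i)\le A\qquad\text{for }j=1,\dots,k.$$
Then
$$\mathbb E\,\psi(Y_{n+k})\le2\left(\frac{4k^2M^2A\log(en)}{n}\right)^{k/(k+1)}.$$

The function $\psi$ may depend on the observed path in any way, and it need not be smooth.

#### 4.1.2. Accuracy along the Path and the Resulting Bound.

An admissible network satisfies a condition of this kind with high probability.

**Proposition 1.** Under Assumptions 1 and 2, suppose that $r\le1$ and $1\le k<T/m$. If $\hat f$ is admissible, then with probability at least $1-2T^{-2}$,
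$$\sum_{t=0}^{T-jm-1}P^{jm}e_{\hat f}(S_t)\le CkmTr\qquad\text{for }j=1,\dots,k.$$

**Theorem 2 (Excess Risk at a Given Age).** Under Assumptions 1 and 2, every admissible $\hat f$ satisfies
$$\mathcal E_g(\hat f)\le C\Big(k^3m^2M^2\Big(r+\frac gT\Big)\log T\Big)^{k/(k+1)}$$
for all integers $g$ and $k$ with $1\le k\le g/m$.

When $g\ge m\lceil\log T\rceil$, we may take $k=\lceil\log T\rceil$ and obtain
$$\mathcal E_g(\hat f)\le Cm^2M^2\Big(r+\frac gT\Big)\log^4T.\tag{1}$$
Fix $m$ and $M$, and let $(WL)^2\asymp T^{p/(2\beta+p)}$. Without Assumption 3, $r$ is of order $T^{-\beta/(2\beta+p)}\log T$. For $g\le Tr$, inequality (1) then gives, in expectation, the polynomial rate in the dependent-data bound of Han et al. (2023) with no discrepancy term. With Assumption 3, the exponent doubles to
$$\gamma=\frac{2\beta}{2\beta+p}.$$

### 4.2. Matching Lower Bounds

Let $\mathcal P$ be the class of autoregressive processes with
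$$X_t=S_{t-1}=(D_{t-1},\dots,D_{t-p})$$
that have conditional demand density at most 6 and satisfy Assumptions 2 and 3. We fix $B_0,\bar\kappa$ large enough and $\kappa,u_0$ small enough in terms of $\rho,\beta,p$. Assumption 1 holds with $m=p$ and $M=6^p$.

**Theorem 3 (Lower Bounds for Every Policy).** Let $0\le g\le T$.

(i) Every rule for the order on day $T+g+1$, even one using all earlier data, has expected excess risk at least $cT^{-\gamma}$ for some process in $\mathcal P$.

(ii) Every rule that fixes a map from features to orders on day $T$ has, for some process in $\mathcal P$, conditional excess risk at least $c$ on day $T+g+1$ with probability at least $cg/T$.

Part (ii) also explains why we work in expectation. A change of regime can cause a constant loss with polynomially small probability, so exponential tail bounds are not available.

**Theorem 4 (Lower Bound for Young Networks).** Let $K=\lfloor c_0(WL)^2\rfloor\ge 1$ for a small constant $c_0$, and let $k=\lfloor g/p\rfloor$. Suppose that either $k=0$ or
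$$\varepsilon:=\Big(\frac K{8kT}\Big)^{1/(k+1)}\le\min\Big\{\frac\rho2,\frac1k\Big\}.$$
There are a stationary, uniformly ergodic process in $\mathcal P$ with constant $f_\rho$ and an admissible $\hat f$ such that
$$\hat f(X_t)=f_\rho(X_t)\ \text{ for all }t\le T\text{ almost surely},\qquad \mathcal E_g(\hat f)\ge c\,\varepsilon^k.$$
Here $\varepsilon^0$ is read as 1.

The process in Theorem 4 mixes quickly, so fast mixing does not improve the worst-case exponent $k/(k+1)$. Combining the bounds gives the dependence on age.

**Corollary 1 (Shelf Life).** Let $(WL)^2\asymp T^{p/(2\beta+p)}$ and $0\le g\le T$. Put
$$\Psi(T,g)=T^{-\gamma k/(k+1)}+\frac gT,\qquad k=\lfloor g/m\rfloor.$$
Under Assumptions 1–3, every admissible network satisfies $\mathcal E_g(\hat f)\le C'\,\Psi(T,g)\log^6T$. Conversely, for $m=p$,
$$\sup_{\mathcal P}\ \sup_{\hat f\text{ admissible}}\mathcal E_g(\hat f)\ge\frac{c'\,\Psi(T,g)}{\log T}.$$
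The constants $c',C'$ may also depend on $m$, $M$ and the constants in the choice of $WL$.

## 5. Extensions and Further Discussions

### 5.1. The Role of the Discrepancy

Let $\mathbb E_t$ denote expectation given the observations of the first $t$ days. The discrepancy in Theorem 5 of Han et al. (2023) is
$$\Delta=\sup_{f\in\mathcal F}\Big\{\mathbb E_T\,\ell(f(X_{T+1}),D_{T+1})-\frac1T\sum_{t=1}^T\mathbb E_{t-1}\,\ell(f(X_t),D_t)\Big\}.$$

**Proposition 2.**

(i) If demand is i.i.d. uniform on $[0,1]$ and the features are its last $p$ values, then $\Delta\ge\rho^2/2$ almost surely.

(ii) Let $p=1$ and $(WL)^2\log(WL)\log T=o(T)$. For each $T$ there is a process, not subject to Assumption 1, with absolutely continuous features, $f_\rho\equiv0$ and $\Delta=0$, for which the following holds. With probability tending to one, every empirical risk minimizer has conditional excess risk at least $c$ on day $T+1$.

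In the setting of (i), our bound (1) tends to zero for mature networks of the size in Corollary 1. Part (ii) shows that, with unrestricted weights, the bound in that Theorem 5 cannot hold uniformly over processes. Its proof bounds a sequential covering number by an ordinary one, and this step fails for classes containing arbitrarily steep thresholds. In our analysis, Assumption 1 is what permits ordinary covering numbers.

### 5.2. Beyond the Newsvendor Loss

Theorem 1 applies equally to classification.

**Corollary 2.** Let $(Y_i)$ be as in Section 4.1.1. Let $\mathcal C$ be a countable class of classifiers with VC dimension $V\ge1$, and let $h^*\in\mathcal C$. Suppose that $\hat h\in\mathcal C$ is chosen from the first $n\ge2$ observations and agrees with $h^*$ on $Y_1,\dots,Y_n$. Then, for every $k\ge1$ and an absolute constant $C$,
$$\mathbb P\big(\hat h(Y_{n+k})\ne h^*(Y_{n+k})\big)\le C\Big(\frac{k^3M^2V\log^2(Mn)}n\Big)^{k/(k+1)}.$$

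At $k=1$, this is the square-root rate of Block et al. (2024), now at a prescribed time. At $k=\lceil\log n\rceil$, it is the independent-data rate $V/n$, up to $M^2$ and logarithms.

## 6. Conclusion

For homogeneous Markov data and a smooth optimal policy, an upper bound on the transition density suffices for a deep newsvendor to attain its independent-data rate up to logarithms. The guarantee holds over a window of ages. For locally regular autoregressive demand, we have determined the worst-case dependence on age up to logarithms.

Two questions remain open. The factor $M^2$ can be exponential in the number of lags, and we have not optimized it or the logarithms. Theorem 4 also relies on an unfavorable choice among networks that fit the data well. Exact minimizers, or networks found by a stable optimizer, may do better at young ages.

# Appendix

## EC.1. Auxiliary Results

We use three known facts.

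**(F1)** The pseudo-dimension of $\mathcal F$ is at most $V=C(WL)^2\log(WL)$ (Bartlett et al. 2019). Hence, on any $N$ points and for $0<\eta\le1$, the class contains an $\eta$-net in the maximum norm of size at most $(CN/\eta)^V$ (Anthony and Bartlett 1999, Theorem 12.2).

**(F2)** For $W,L$ above a constant, every function in the $\beta$-Hölder ball of radius $R$ on $[0,1]^p$ is within uniform distance $CR(WL)^{-2\beta/p}$ of a ReLU network of width $W$ and depth $L$ (Yang 2024, Theorem 2.2, for the space $B^\beta_{\infty,\infty}$).

**(F3)** Let $\Phi$ be a uniformly bounded class with nets as in (F1), and let $\hat\nu$ be the empirical measure of $N$ independent draws from $\nu$. Then (Györfi et al. 2002, Theorem 9.1)
$$\mathbb P\Big(\sup_{\phi\in\Phi}|\hat\nu\phi-\nu\phi|>\eta\Big)\le8(CN/\eta)^Ve^{-cN\eta^2}.$$

Put $U=B+1$ and $\delta_f(s)=f(x(s))-f_\rho(x(s))$. The loss is 1-Lipschitz, so $e_f\le|\delta_f|\le U$. Moreover,
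$$e_f(s)=\int_0^{\delta_f(s)}\big\{F(f_\rho(x(s))+u\mid s)-\rho\big\}\,du.$$
Under Assumption 3, this identity and the monotonicity of $F$ give, for every policy bounded by $B$,
$$c\,\delta_f^2\le e_f\le C\,\delta_f^2.\tag{2}$$

The next lemma is a variant of the uniform deviation bounds for smoothed data cited in Section 2.

**Lemma EC.1.** Let $(Z_i)_{i\ge0}$ be a Markov chain with kernel $\Pi(z,\cdot)\le M\nu$, where $\nu$ is a probability measure. Let $\Phi$ be a class bounded by $U$ with nets as in (F1). Suppose that $1\le V\le T$, $n\le T$ and $0<\lambda\le1/U$. With probability at least $1-T^{-4}$, every $\phi\in\Phi$ satisfies
$$\sum_{i=1}^n\big\{\Pi\phi(Z_{i-1})-\phi(Z_i)\big\}\le\lambda\sum_{i=1}^n\Pi(\phi^2)(Z_{i-1})+\frac{CV\log(MT)}\lambda.$$

*Proof.* Let $\pi(z,\cdot)\le M$ be the density of $\Pi(z,\cdot)$ with respect to $\nu$. Draw an array $(\xi_{ij},u_{ij})_{i\le n,\,j\ge1}$ of independent pairs with law $\nu\otimes\mathrm{Unif}[0,1]$, independently of $Z_0$.

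Given $Z_{i-1}$, accept $\xi_{ij}$ if $Mu_{ij}\le\pi(Z_{i-1},\xi_{ij})$. Each entry is accepted with probability $1/M$. Given the earlier steps, the accepted entries are i.i.d. with law $\Pi(Z_{i-1},\cdot)$. Let $\hat\nu_i$ be the empirical measure of the first $N=T^4$ of them, and draw $Z_i$ from $\hat\nu_i$ using fresh randomness. This constructs the chain with its correct law.

Two events hold together with probability at least $1-T^{-4}/2$.

- In every row, the first $N$ accepted entries lie among the first $\lceil2MN\rceil$ entries. By the Chernoff bound, this fails with probability at most $Te^{-N/4}$.
- For every $i$ and $\phi$, the integrals of $\phi$ and $\phi^2$ under $\hat\nu_i$ are within $1/T$ of those under $\Pi(Z_{i-1},\cdot)$. By (F3), this fails with probability at most $16T(CT^5)^Ve^{-cT^2}$, and $V\le T$.

Now condition on $Z_0$ and the entire array. Choose a $1/T$-net $\Phi_0\subset\Phi$ on the first $\lceil2MN\rceil$ entries of all rows, so that $\log|\Phi_0|\le CV\log(MT)$. Under this conditioning, the law of $Z_i$ given the earlier draws is $\hat\nu_i$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the variable
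$$\exp\Big(\lambda\sum_i\{\hat\nu_i\phi-\phi(Z_i)\}-\lambda^2\sum_i\hat\nu_i\phi^2\Big)$$
has conditional mean at most one for each $\phi\in\Phi_0$.

Markov's inequality and a union bound give the claimed inequality on $\Phi_0$, with $\hat\nu_i$ in place of $\Pi(Z_{i-1},\cdot)$, except with probability $T^{-4}/2$. On the two events above, passing to all of $\Phi$ and then to $\Pi$ changes each summand by $O(1/T)$. ∎

## EC.2. Proofs in Section 4.1

Let $q(y,z)\le M$ be a jointly measurable density of $Q(y,\cdot)$ with respect to $\mu$.

**Proof of Lemma 1.** Let $\alpha\le M$ be the density of $Y_1$. Consider a chain that, from state $y$, restarts according to $\alpha$ with probability $w(y)$. Its transition density is
$$\tilde q(y,z)=(1-w(y))\,q(y,z)+w(y)\,\alpha(z)\le M.$$
With the convention $y_{n+1}=y_1$, put
$$I=\int\prod_{i=1}^n\tilde q(y_i,y_{i+1})\,\mu(dy_1)\cdots\mu(dy_n).$$
Bounding the last factor by $M$ and integrating out $y_n,\dots,y_1$ in turn gives $I\le M$.

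Next expand the product into $2^n$ nonnegative terms, and keep the $n$ terms with exactly one restart factor. By cyclic symmetry, each of them integrates to
$$\int\alpha(y_1)\Big\{\prod_{i=1}^{n-1}(1-w(y_i))\,q(y_i,y_{i+1})\Big\}w(y_n)\,d\mu^{\otimes n}.$$
This is the first expectation in the lemma, which is therefore at most $M/n$.

For the second bound, put $\Sigma=\sum_{i=1}^{n-1}w(Y_i)$. Apply the first bound to $\lambda w$ with $0<\lambda\le\frac12$, and use $1-\lambda w\ge e^{-2\lambda w}$. This gives
$$\mathbb E\big[w(Y_n)e^{-2\lambda\Sigma}\big]\le\min\{1,M/(\lambda n)\}.$$
Integrate over $\lambda\in(0,\frac12]$. On the left, $\int_0^{1/2}e^{-2\lambda\Sigma}d\lambda\ge1/(2+2\Sigma)$. The right side integrates to at most $M\log(en)/n$. ∎

**Proof of Theorem 1.** Define the $\mathcal A_n$-measurable functions
$$N(z)=\sum_{i=1}^nq(Y_i,z),\qquad \sigma(y,z)=\min\Big\{1,\frac{q(y,z)}{N(z)}\Big\},\qquad \bar\sigma(y)=\int\sigma(y,z)\,Q(y,dz),$$
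with $\sigma=1$ where $N=0$. Note that $\bar\sigma>0$.

*Step 1: the mean of $\bar\sigma$.* Fix $z$ and $0\le j<k$, and put $w=q(\cdot,z)/M$. Since $\min\{1,1/u\}\le2/(1+u)$ and $w\le1$,
$$q(Y_{n+j},z)\,\sigma(Y_{n+j},z)\le\frac{2Mw(Y_{n+j})}{1+\sum_{i=1}^nw(Y_i)}\le\frac{2kMw(Y_{n+j})}{1+\sum_{i=1}^{n+j-1}w(Y_i)}.$$
Apply Lemma 1 at time $n+j$ and integrate over $\mu(dz)$. Because $\log(eu)/u$ decreases for $u\ge1$,
$$\mathbb E\,\bar\sigma(Y_{n+j})\le\frac{4kM^2\log(en)}n.\tag{3}$$

*Step 2: splitting the kernel.* Fix $\varepsilon\in(0,1)$. Let $R(y,\cdot)$ be the restriction of $Q(y,\cdot)$ to $\{z:\sigma(y,z)>\bar\sigma(y)/\varepsilon\}$. By Markov's inequality, $R(y,\cdot)$ has mass at most $\varepsilon$ for *every* $y$.

We claim that if $0\le\phi\le1$ and $\int N\phi\,d\mu\le A$, then
$$(Q-R)\phi(y)\le A\bar\sigma(y)/\varepsilon.$$
If $\bar\sigma(y)\ge\varepsilon$, the right side is at least one. Otherwise, outside the set defining $R$ we have $\sigma(y,z)<1$, and hence $q(y,z)\le N(z)\bar\sigma(y)/\varepsilon$. Integrating against $\phi$ proves the claim.

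*Step 3: iteration.* For $1\le j\le k$, the claim applies to $\phi=Q^{j-1}\psi$, because $\int N\phi\,d\mu=\sum_{i=1}^nQ^j\psi(Y_i)\le A$. Thus, pointwise,
$$Q^j\psi\le\frac A\varepsilon\,\bar\sigma+R\,Q^{j-1}\psi.$$
Iterating, and using $R\le Q$ and $R^k1\le\varepsilon^k$, we obtain
$$Q^k\psi\le\frac A\varepsilon\sum_{j=0}^{k-1}Q^j\bar\sigma+\varepsilon^k.$$

Evaluate this at $Y_n$ and take expectations. Both $\psi$ and $\bar\sigma$ are $\mathcal A_n$-measurable, so the Markov property and (3) give
$$\mathbb E\,\psi(Y_{n+k})\le\frac\theta\varepsilon+\varepsilon^k,\qquad\theta=\frac{4k^2M^2A\log(en)}n.$$
If $\theta<1$, choose $\varepsilon=\theta^{1/(k+1)}$. If $\theta\ge1$, the theorem is trivial. ∎

**Proof of Proposition 1.** Put $Z_t=(S_{t-1},S_t)$, with $S_{-1}=S_0$, and
$$\phi_f(s,s')=\ell\big(f(x(s)),d(s')\big)-\ell\big(f_\rho(x(s)),d(s')\big).$$
Then $|\phi_f(s,s')|\le|\delta_f(s)|$, and these functions inherit the nets in (F1). Since $r\le1$, we have $v\le1$ and $V\le T$.

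*The training loss.* By (F2) and one layer that clips to $[0,1]$, some $f^\circ\in\mathcal F$ satisfies $|\delta_{f^\circ}|\le Ca$. Hence $\sum_{t=1}^T\phi_{f^\circ}(Z_t)\le CTa$. Under Assumption 3, inequality (2) and Azuma's inequality improve this bound to
$$CTa^2+Ca\sqrt{T\log T}\le CT(a^2+v),$$
except with probability $T^{-2}$. In either case, admissibility gives
$$\sum_{t=1}^T\phi_{\hat f}(Z_t)\le CTr.\tag{4}$$

*The conditional means.* Fix $j\le k$ and put $l=jm+1$. Given $Z_{t-l}$, the pair $Z_t$ has law
$$P^{jm}(S_{t-l},ds)\,P(s,ds')\le M\,\mu(ds)\,P(s,ds'),$$
and $\phi_f(Z_t)$ has mean $P^{jm}e_f(S_{t-l})$. Apply Lemma EC.1 to the $l$ subsequences given by the residues of $t$ modulo $l$. Add the results and restore the $l-1$ omitted terms $\phi_f(Z_t)$. For all $f\in\mathcal F$,
$$\sum_{t=0}^{T-l}P^{jm}e_f(S_t)\le\sum_{t=1}^T\phi_f(Z_t)+\lambda\sum_{t=0}^{T-l}P^{jm}(\delta_f^2)(S_t)+\frac{ClTv}\lambda.$$
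Over all $j\le k$, the failure probability is at most $k(km+1)T^{-4}\le T^{-2}$.

Under Assumption 3, take $\lambda$ to be a small constant and use (2) to absorb the middle term into the left side. Otherwise take $\lambda=\sqrt v/U$ and use $\delta_f^2\le U^2$. Together with (4), this proves the proposition. ∎

**Proof of Theorem 2.** Since $e_f\le U$, we may assume that the quantity raised to the power $k/(k+1)$ is at most one. Then $r\le1$ and $km\le g<T$. Let $E$ be the event in Proposition 1, which is determined by $S_0,\dots,S_T$ and the seed. Put $\psi=\mathbf 1_E\,e_{\hat f}/U$.

Let $T'=T+g-km\ge T$ and $n=\lfloor T'/m\rfloor$, and define
$$Y_i=S_{T'-(n-i)m},\qquad Q=P^m.$$
Let $\mathcal A_i$ be generated by the seed and all states up to the time of $Y_i$. Then $\psi$ is $\mathcal A_n$-measurable, $Y_{n+k}=S_{T+g}$, and $T/(2m)\le n\le2T$.

For $j\le k$, at most $g+1$ times $t\le T'$ fall outside the sum in Proposition 1. Therefore
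$$\sum_{i=1}^nQ^j\psi(Y_i)\le\sum_{t=0}^{T'}P^{jm}\psi(S_t)\le CkmTr+g+1.$$
Theorem 1 now gives the stated bound for $\mathbb E[\mathbf 1_E\,e_{\hat f}(S_{T+g})]$. The complement of $E$ contributes at most $2UT^{-2}$, which is absorbed because $r\ge1/T$.

Finally, (1) follows from $u^{k/(k+1)}\le eu$ for $u\ge1/T$ and $k\ge\log T$. ∎

## EC.3. Proofs in Section 4.2

**Proof of Theorem 3.** Clipping an order to $[0,1]$ cannot raise its cost, so we may use (2).

(i) Divide $[0,1]^p$ into $J^p$ equal cubes, with $J=\lceil T^{1/(2\beta+p)}\rceil$. On each cube, either add or do not add to the constant $\rho$ a fixed smooth bump, rescaled to that cube and to height $\eta=c_1J^{-\beta}$. For small $c_1$, all $2^{J^p}$ resulting functions $f$ lie in the Hölder ball.

Given features $x$, let demand have density $\rho/f(x)$ on $[0,f(x)]$ and $(1-\rho)/(1-f(x))$ on $(f(x),1]$. Its $\rho$-quantile is $f(x)$. The density is within $C\eta$ of 1, and so lies in $[\frac12,2]$. With uniform initial lags, these processes belong to $\mathcal P$, and every $X_t$ has density at most $2^p$.

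Put $n=T+g\le2T$. If two functions differ on one cube only, the chain rule bounds the Kullback–Leibler divergence between the laws of the first $n$ days by $Cn\eta^2J^{-p}$. This is at most $\frac12$ for small $c_1$.

The vector $X_{n+1}$ lists the last $p$ demands. Any order for day $n+1$ can therefore be written as $\tilde f(X_{n+1})$, where the function $\tilde f$ depends only on the seed and the data through day $n-p$. Given those data, $X_{n+1}$ has density at least $2^{-p}$. The expected excess risk is thus at least $c\,\mathbb E\int(\tilde f-f)^2dx$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), this is at least $c\eta^2\ge cT^{-\gamma}$ for one of the functions.

(ii) We define two processes, started with all lags uniform on $[0,\frac13]$. In both, the law of $D_t$ depends only on $y=D_{t-1}$.

- For $y\le\frac13$, demand is uniform on $[0,\frac13]$ with probability $1-1/T$, and uniform on $[\frac23,1]$ otherwise.
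- For $y\ge\frac23$, demand in the first process is uniform on $[\frac23,1]$. In the second it has density 2 on $[\frac23,\frac56]$ and 4 on $(\frac56,1]$. The two $\rho$-quantiles $z_1<z_2$ depend only on $\rho$.
- For $\frac13<y<\frac23$, interpolate the quantile smoothly and monotonically. Let demand be uniform on the interval of length $\frac16$ with that $\rho$-quantile. This interval lies in $[0,1]$, because the quantile lies between $\rho/3$ and $1-(1-\rho)/4$.

Both processes belong to $\mathcal P$. Let $E$ be the event that demand first enters $[\frac23,1]$ on a day in $(T,T+g]$. In both processes,
$$\mathbb P(E)=(1-1/T)^T\big\{1-(1-1/T)^g\big\}\ge\frac g{8T}.$$

Given the entry day, the demands are independent, and those up to that day have the same law in both processes. At most $p$ later demands appear in $X_{T+g+1}$. Hence, on $E$, the joint law of the training data and $X_{T+g+1}$ under the second process is at least $(2/3)^p$ times that under the first.

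On $E$, the optimal orders are $z_1$ and $z_2$, respectively. Every order is at least $(z_2-z_1)/2$ away from one of them. In one of the two processes, the rule therefore errs by this much with probability at least $(2/3)^pg/(16T)$. Inequality (2) completes the proof. ∎

**Proof of Theorem 4.** Suppose first that $k\ge1$. Put $\omega=\rho/2$ and $J=\lfloor1/(k\varepsilon)\rfloor\ge1/(2k\varepsilon)$.

*The process.* Divide $[\frac12,1]$ into $J$ equal intervals $I_{0,j}$. Divide $[0,\frac14)$ into $kJ$ equal intervals $I_{i,j}$, with $1\le i\le k$ and $1\le j\le J$. Given the past, draw $D_t$ as follows.

- With probability $1-\omega$, it is uniform on $[\frac12,1]$.
- If $D_{t-p}\in I_{i,j}$ with $i<k$, then with probability $\varepsilon$ it is uniform on $I_{i+1,j}$.
- With the remaining probability, it is uniform on $[\frac14,\frac12)$.

The conditional density is at most 4. The conditional $\rho$-quantile is the constant
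$$f_\rho=\frac12+\frac{\rho-\omega}{2(1-\omega)}\in\Big(\frac12,1\Big),$$
and the density near it is $2(1-\omega)$. So the process belongs to $\mathcal P$. It consists of $p$ interleaved first-order chains, each of which regenerates with probability $1-\omega$ at every step. Start them independently in their stationary law. Then
$$\mathbb P(D_t\in I_{k,j})=(1-\omega)\varepsilon^k/J.$$

*The network.* The demand $D_{T+kp}$ is coordinate $i_0=g+1-kp$ of $X_{T+g+1}$. Let $N_j$ count the training days on which coordinate $i_0$ of the features lies in $I_{k,j}$. Then
$$\mathbb EN_j\le2kT\varepsilon^{k+1}=K/4.$$
The event $\{D_T\in I_{0,j}\}$ has probability $(1-\omega)/J$ whatever the earlier demands are, so it is independent of $N_j$. Hence, with probability at least $(1-\omega)/2$, there is a $j$ with $D_T\in I_{0,j}$ and $N_j\le K/2$. If there is no such $j$, set $\hat f=f_\rho$.

If there is, divide $I_{k,j}$ into $K$ equal cells. At least half of them contain no training value of coordinate $i_0$. Rescale $I_{k,j}$ to $[0,1]$, and let $\tau$ be a tent of height one on each empty cell and zero elsewhere. This function is $2K$-Lipschitz. By (F2) with $\beta=p=1$, for small $c_0$ a network $\tilde\tau$ of width $W$ and depth $L-2$ approximates it within $\frac14$.

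Precede $\tilde\tau$ by a layer that rescales coordinate $i_0$ and clips it to $[0,1]$. Follow it by a layer that computes
$$\hat f=f_\rho-\tfrac12\min\{1,(4\tilde\tau-1)^+\}\in[0,1].$$
Then $\hat f=f_\rho$ wherever $\tau=0$. This includes every training day, so $\hat f$ is admissible. On the middle quarter of each empty cell, $\hat f=f_\rho-\frac12$.

*The risk.* Given the first $T$ days and $D_T\in I_{0,j}$, the demands $D_{T+p},\dots,D_{T+kp}$ pass through $I_{1,j},\dots,I_{k,j}$ with probability $\varepsilon^k$. The last of them is then uniform on $I_{k,j}$, and it lands in the middle quarter of an empty cell with probability at least $\frac18$. By (2), $\mathcal E_g(\hat f)\ge c\varepsilon^k$.

For $k=0$, omit the second kind of transition, so that demand is i.i.d. Coordinate $g+1$ of $X_{T+g+1}$ is $D_T$, which almost surely differs from all training values of that coordinate. Subtract from $f_\rho$ a narrow tent of height $\frac12$ centered at $D_T$. This takes three neurons, leaves every training order unchanged, and gives excess risk at least $c$. ∎

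**Proof of Corollary 1.** Here $r\le C'T^{-\gamma}\log^2T$. The upper bound is trivial for $k=0$. For $1\le k\le\log T$, it follows from Theorem 2, since $g/T\le C'r$. For $k>\log T$, it follows from (1).

For the lower bound, apply Theorem 3 to a measurable minimizer up to tolerance $r$. This gives $c(T^{-\gamma}+g/T)$. It remains to obtain $c'T^{-\gamma k/(k+1)}/\log T$.

- If $k=0$, use Theorem 4.
- If $k>\log T$, then $T^{-\gamma k/(k+1)}\le eT^{-\gamma}$, and Theorem 3 suffices.
- If $1\le k\le\log T$ and the condition of Theorem 4 holds, that theorem gives $c'T^{-\gamma k/(k+1)}/k$, because $K/T\asymp T^{-\gamma}$.
- If $1\le k\le\log T$ and the condition fails, then $c/\log T\le\varepsilon\le C'T^{-\gamma/(k+1)}$. Hence $T^{-\gamma k/(k+1)}\le C'T^{-\gamma}\log T$, and Theorem 3 suffices. ∎

## EC.4. Proofs in Section 5

**Proof of Proposition 2.** (i) An order $z\in[0,1]$ has excess cost $(z-\rho)^2/2$. For $t\ge2$, the earlier observations determine $X_t$. The first coordinate of $X_{T+1}$ almost surely differs from those of $X_1,\dots,X_T$. In the definition of $\Delta$, take $f$ equal to $\rho$ except for a narrow tent in that coordinate, which lowers it to zero at $X_{T+1}$. Letting the width of the tent tend to zero gives $\Delta\ge\rho^2/2$.

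(ii) Let the demands be i.i.d. Bernoulli with mean $b=(1-\rho)/2$. The optimal order is zero, and an order $z$ has excess cost at least $\min\{\rho,b\}|z|$.

Put $I_1=[0,1]$. For $t\le T$, draw $X_t$ from the uniform law $\nu_t$ on the middle third of $I_t$, using fresh randomness. Let $I_{t+1}$ be the left third of $I_t$ if $D_t=1$, and the right third if $D_t=0$. Finally, draw $X_{T+1}$ from $\bar\nu=T^{-1}\sum_{t=1}^T\nu_t$. The conditional law of day $T+1$ is the average of the earlier conditional laws, so $\Delta=0$.

The point $X_t$ lies to the right of $I_{T+1}$ if $D_t=1$, and to its left otherwise. A two-neuron ramp that rises from 0 to 1 across $I_{T+1}$ therefore has zero empirical risk. So every minimizer satisfies $\hat f(X_t)=D_t$ for all $t\le T$.

Given all the demands, $X_1,\dots,X_T$ are independent with laws $\nu_1,\dots,\nu_T$. Symmetrization and (F1) give
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1T\sum_{t=1}^T|f(X_t)|-\bar\nu|f|\Big|\le C\sqrt{\frac{V\log T}T}\to0.$$
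Hence $\bar\nu|\hat f|\to b$ in probability, uniformly over the minimizers. Their conditional excess risk is at least $\min\{\rho,b\}\,\bar\nu|\hat f|$. ∎

**Proof of Corollary 2.** We may assume that $n$ exceeds an absolute constant and that $k,V\le n$, since otherwise the bound is trivial. The functions $\phi_h=\mathbf 1\{h\ne h^*\}$ satisfy $\phi_h^2=\phi_h$, and Sauer's lemma gives them nets as in (F1).

For each $j\le k$, apply Lemma EC.1 with $T=n$, $U=1$ and $\lambda=\frac12$ to the $j$ subchains with kernel $Q^j\le M\mu$. The function $\phi_{\hat h}$ vanishes on $Y_1,\dots,Y_n$. So, except with probability $n^{-2}$,
$$\sum_{i=1}^nQ^j\phi_{\hat h}(Y_i)\le CkV\log(Mn)\qquad\text{for all }j\le k,$$
where the last $j$ terms of each sum are bounded by one each. Apply Theorem 1 to $\phi_{\hat h}$ multiplied by the indicator of this event. ∎
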